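# Trust Region Policy Optimisation under Partial Observability: Nash Convergence and the Exact Worst-Case Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuba et al. (2022) showed that sequential trust region updates improve a team's return monotonically and that, under random update orders, their limit points are Nash equilibria. Their theorem concerns finite games in which every agent sees the state, and it gives no rate. We extend it, with the update rule unchanged, to all infinite-horizon decentralised partially observable Markov decision processes (Dec-POMDPs) with countable state and observation spaces. We assume no observability, mixing or information sharing. Under every update order, at most $O(\varepsilon^{-2q})$ iterates fail to be $\varepsilon$-Nash equilibria. The exponent $q$ is given by an explicit equation in the discount factor, the number of actions and the minimum action probability of the original theorem. The bound does not depend on the numbers of agents, states or observations, and it has no distribution mismatch coefficient. We then prove that it is tight: for every admissible choice of the three parameters, there are finite three-agent Dec-POMDPs on which none of the first $\Omega(\varepsilon^{-2q})$ iterates is an $\varepsilon$-Nash equilibrium.

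## 1 Introduction

Trust region methods maximise a local model of the return and penalise the distance from the current policy (Kakade & Langford, 2002; Schulman et al., 2015). Kuba et al. (2022) brought this principle to cooperative multi-agent reinforcement learning (MARL) by updating agents one at a time. Their procedure underlies the HATRPO and HAPPO algorithms. It never decreases the return (their Theorem 2). If every update order has a fixed positive probability, its limit points are Nash equilibria (their Theorem 3).

These guarantees assume that each agent sees the global state. In applications, agents usually act on private histories. Zhong et al. (2024, Section 2.2) acknowledge the difference: their theory assumes full observability, while their implementation conditions on local observations or histories.

Treating histories as states does not close this gap. Agents then condition on different variables, so one agent's update changes the others' beliefs. There are also infinitely many histories. Their discounted probabilities have no positive lower bound, and the usual distribution mismatch coefficient is infinite.

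In this paper, we prove convergence under partial observability and determine the worst-case rate. We establish two results about the procedure of Kuba et al.

- **Upper bound (Theorem 1).** In every Dec-POMDP, and under every update order, the $2q$-th powers of the Nash gaps have a sum bounded independently of the game. The proof replaces the mismatch coefficient with a *Hölder domination lemma*.
- **Lower bound (Theorem 2).** The resulting iteration bound $O(\varepsilon^{-2q})$ is attained up to a constant factor, whatever the update orders.

The original convergence theorem, for any positive discount factor, is a special case of Theorem 1. Like that theorem, our main results use exact advantages and keep action probabilities above a fixed floor. Section 4 treats inexact updates and a vanishing floor.

## 2 Preliminaries

We first describe a model that covers both Markov games and Dec-POMDPs. We then recall the sequential procedure and explain why existing guarantees do not transfer.

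### 2.1 Problem Formulation and Notations

A cooperative game has agents $\mathcal N=\{1,\dots,n\}$, a countable state space $\mathcal S$, an initial distribution and a transition kernel. Agent $i$ has a finite action set of size $d_i\ge2$. The common reward is $r(s,\mathbf a)\in[0,1]$ and the discount factor is $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$.

In state $s$, agent $i$ sees only its *information* $z^i(s)$. It draws its action from $\pi^i(\cdot\mid z^i(s))$, independently of the other agents. A joint policy $\boldsymbol\pi$ has return $J(\boldsymbol\pi)\in[0,H]$, value functions $V_{\boldsymbol\pi},Q_{\boldsymbol\pi}$, and advantage $A_{\boldsymbol\pi}=Q_{\boldsymbol\pi}-V_{\boldsymbol\pi}$. Its occupancy measure $\rho_{\boldsymbol\pi}(s)=\sum_t\gamma^t\Pr(s_t=s)$ has total mass $H$.

The first assumption is that of Kuba et al.

**Assumption 1 (softness).** There is an $\eta$ with $0<\eta<1/\max_i d_i$ such that the policy space $\Pi^i$ consists of the policies with $\pi^i(a\mid z)\ge\eta$ for all $a,z$.

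Let $\rho^i_{\boldsymbol\pi}(z)=\sum_{s:z^i(s)=z}\rho_{\boldsymbol\pi}(s)$. We call $z$ *reachable* if this number is positive. Reachability is the same for all policies with positive action probabilities.

**Assumption 2 (recall).** For policies with positive action probabilities, every agent $i$ and every reachable $z$, the belief
$$b^i(s\mid z)=\rho_{\boldsymbol\pi}(s)/\rho^i_{\boldsymbol\pi}(z),\qquad z^i(s)=z,$$
does not depend on $\pi^i$. It may depend on $\boldsymbol\pi^{-i}$.

Assumption 2 holds automatically in both cases of interest.

*Markov games.* Here $z^i(s)=s$, and beliefs are point masses.

*Dec-POMDPs.* Suppose that the hidden states and observations range over countable sets. Let $s$ be the entire past of the process up to the current time $t$, keeping only pasts that can occur. Let $z^i(s)=(o^i_0,a^i_0,\dots,a^i_{t-1},o^i_t)$ be agent $i$'s own history. Then
$$\rho_{\boldsymbol\pi}(s)=\gamma^t c(s)\prod_{j\in\mathcal N}\prod_{l<t}\pi^j(a^j_l\mid z^j_l),$$
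where $c(s)$ collects the probabilities of chance events. Agent $i$'s factor is determined by $z^i(s)$, so it cancels from the belief. This is the classical consequence of perfect recall (Kuhn, 1953).

**Definition 1.** The *Nash gap* of $\boldsymbol\pi$ is
$$\operatorname{Gap}(\boldsymbol\pi)=\max_i\ \sup_{\hat\pi^i\in\Pi^i}\big[J(\hat\pi^i,\boldsymbol\pi^{-i})-J(\boldsymbol\pi)\big].$$
The policy is an *$\varepsilon$-Nash equilibrium* if its gap is at most $\varepsilon$, and a *Nash equilibrium* if its gap is zero.

As in Kuba et al., deviations range over $\Pi^i$. In a Dec-POMDP they may use the agent's whole history.

### 2.2 Sequential Trust Region Learning

Fix a current policy $\boldsymbol\pi$ and an order $i_1,\dots,i_n$. Suppose that agents $i_1,\dots,i_{m-1}$ have chosen new policies $\bar\pi^{i_1},\dots,\bar\pi^{i_{m-1}}$, and put $i=i_m$. Let $Q_m(s,a)$ be the mean of $Q_{\boldsymbol\pi}(s,\mathbf a)$ when agent $i$ plays $a$, earlier agents use their new policies, and later agents use their current ones. The surrogate of Kuba et al. is
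$$L_m(\hat\pi^i)=\sum_s\rho_{\boldsymbol\pi}(s)\sum_a\big[\hat\pi^i(a\mid z^i(s))-\pi^i(a\mid z^i(s))\big]Q_m(s,a).$$
Their advantage decomposition lemma gives the telescoping identity
$$\sum_{m=1}^nL_m(\bar\pi^{i_m})=\sum_s\rho_{\boldsymbol\pi}(s)\,\mathbb E_{\mathbf a\sim\bar{\boldsymbol\pi}}\big[A_{\boldsymbol\pi}(s,\mathbf a)\big].\tag{1}$$
Write $\mathrm D^{\max}_{\mathrm{KL}}(\pi^i,\hat\pi^i)=\sup_z\mathrm{KL}\big(\pi^i(\cdot\mid z)\,\|\,\hat\pi^i(\cdot\mid z)\big)$.

> **Algorithm 1** (Kuba et al., 2022, with arbitrary orders). Start from any $\boldsymbol\pi_0\in\prod_i\Pi^i$. In iteration $k=0,1,\dots$:
>
> 1. Set $C_k=4\gamma H^2\sup_{s,\mathbf a}|A_{\boldsymbol\pi_k}(s,\mathbf a)|$.
> 2. Choose an order $i_1,\dots,i_n$.
> 3. For $m=1,\dots,n$, choose
> $$\pi^{i_m}_{k+1}\in\arg\max_{\hat\pi\in\Pi^{i_m}}\big[L_m(\hat\pi)-C_k\mathrm D^{\max}_{\mathrm{KL}}(\pi^{i_m}_k,\hat\pi)\big].$$

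A *run* is any sequence obtained in this way. Orders and ties may be resolved randomly or adversarially.

We give $\Pi^i$ the topology of pointwise convergence, in which it is compact and metrisable. The surrogate is continuous by dominated convergence, and the penalty is lower semicontinuous. Maximisers therefore exist.

### 2.3 Limitations of Existing Guarantees

Heterogeneous-agent mirror learning (Zhong et al., 2024) extends the original theorems to a large family of penalties, including the zero penalty. That theory fails under partial observability. Restricting agents to a finite window causes a different failure.

**Proposition 1.** Let agents have two actions, and let $\eta<1/3$.

(a) There is a two-agent Dec-POMDP in which Algorithm 1, with the penalty removed, decreases the return and then keeps Nash gap $\gamma(1-2\eta)^2$ forever. This happens under every update order.

(b) For every window length, there is a problem with finite-window policies in which Algorithm 1 stays forever at a policy that is not a Nash equilibrium, even within that policy class.

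The proof is in Appendix A. A convergence proof for Dec-POMDPs must therefore use both the penalty and the agents' recall.

## 3 Multi-Agent Trust Region Learning under Partial Observability

Subsection 3.1 relates the progress of one iteration to the Nash gap. Subsection 3.2 derives the convergence theorem.

### 3.1 From Monotonic Improvement to the Nash Gap

Let $A^i_{\boldsymbol\pi}(s,a)$ be the mean of $A_{\boldsymbol\pi}(s,a,\mathbf a^{-i})$ over $\mathbf a^{-i}\sim\boldsymbol\pi^{-i}$.

**Definition 2.** The *local gain* of agent $i$ is
$$G^i(\boldsymbol\pi)=\max_{\hat\pi^i\in\Pi^i}\sum_s\rho_{\boldsymbol\pi}(s)\sum_a\hat\pi^i(a\mid z^i(s))A^i_{\boldsymbol\pi}(s,a)\in[0,H^2].$$
We write $G=\max_iG^i$.

The local gain is the largest surrogate value that the agent could obtain by moving first. The next lemma shows that it forces progress wherever the agent stands in the order.

**Lemma 1 (Quantitative improvement).** Under Assumption 1, every run satisfies
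$$J(\boldsymbol\pi_{k+1})-J(\boldsymbol\pi_k)\ge\frac{\gamma\eta}{36H^3}\,G(\boldsymbol\pi_k)^2 .$$

The proof is in Appendix B.1. Earlier agents can remove a later agent's opportunity only by changing their policies substantially. Since half of the penalty already suffices for monotonicity, such a change itself raises the return.

A small local gain need not imply a proportionally small Nash gap, because a deviation may lead to histories that the current policy rarely visits. Reaching them takes time, however, and time is discounted. The following exponent describes the balance between these effects.

**Definition 3.** For $d\ge2$ and $\eta<1/d$, put $\kappa=(1-(d-1)\eta)/\eta>1$. Let $p>1$ solve
$$\gamma\eta\,\big(\kappa^p+\kappa^{1-p}+d-2\big)=1,\tag{2}$$
and set $q(\gamma,\eta,d)=p/(p-1)$. For a given game, let $q=\max_iq(\gamma,\eta,d_i)$.

The left side of (2) equals $\gamma$ at $p=1$ and then increases strictly to infinity, so $p$ is unique. Appendix B.2 shows that
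$$1+(1-d\eta)\frac{\log\kappa}{\log(1/\gamma)}\ \le\ q(\gamma,\eta,d)\ \le\ 1+\frac{\log\kappa}{\log(1/\gamma)}.\tag{3}$$

**Lemma 2 (Hölder domination).** Under Assumptions 1 and 2, every joint policy satisfies
$$\operatorname{Gap}(\boldsymbol\pi)\le2H^2\big(G(\boldsymbol\pi)/H^2\big)^{1/q}.$$

The proof is in Appendix B.2. The lemma concerns the game alone, so it also applies to other algorithms that make the local gain small.

### 3.2 Theoretical Analysis

Combining the two lemmas gives our first main result.

**Theorem 1.** Let Assumptions 1 and 2 hold. In particular, the game may be any countable Dec-POMDP with $\eta$-soft history-dependent policies. Every run of Algorithm 1 has non-decreasing returns and satisfies
$$\sum_{k=0}^\infty\left(\frac{\operatorname{Gap}(\boldsymbol\pi_k)}{2H^2}\right)^{2q}\le\frac{36}{\gamma\eta}.\tag{4}$$
Consequently:

1. $\operatorname{Gap}(\boldsymbol\pi_k)\to0$ along the whole sequence.
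2. At most $\frac{36}{\gamma\eta}(2H^2/\varepsilon)^{2q}$ iterates fail to be $\varepsilon$-Nash equilibria.
3. The run has limit points, and all of them are Nash equilibria.

The proof is in Appendix B.3. Taking $\mathcal S$ finite, $z^i(s)=s$ and random orders recovers Theorems 2 and 3 of Kuba et al. for $\gamma>0$.

The exponent $2q$ always exceeds $2$. For example, $\gamma=1/2$, $d=2$ and $\eta=1/4$ give $3^p=4+\sqrt{13}$ and $2q\approx4.36$. By (3), the exponent grows linearly in $H$ as $\gamma\to1$. Section 5 shows that this growth is a property of the algorithm.

## 4 Practical Variants

We now relax two idealisations in Algorithm 1. Both corollaries are proved in Appendix C.

### 4.1 Inexact and Truncated Updates

**Corollary 1.** In the setting of Theorem 1, suppose that the maximisations in iteration $k$ are solved with additive errors whose sum is at most $\xi_k$. Then, for every $K$,
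$$\sum_{k<K}\left(\frac{\operatorname{Gap}(\boldsymbol\pi_k)}{2H^2}\right)^{2q}\le\frac{36}{\gamma\eta}\Big(1+\frac1H\sum_{k<K}\xi_k\Big).$$
In a Dec-POMDP, if agents optimise only their decisions at times $t<T$, then returns remain non-decreasing and one may take $\xi_k=nH^2\gamma^T$.

For fixed $\gamma$ and $\eta$, it thus suffices to update histories of length $O(\log(n/\varepsilon))$. The guarantee still covers deviations with unbounded memory.

### 4.2 A Vanishing Floor

Let $\operatorname{Gap}_0$ denote the Nash gap against all deviations, including deterministic ones.

**Corollary 2.** Let Assumption 2 hold and let $0<\eta_0<1/\max_id_i$. Start from an $\eta_0$-soft policy, and use the floor $\eta_k=\eta_0\exp(-\sqrt{\log(k+1)})$ in iteration $k$. Then returns are non-decreasing and
$$\frac1K\sum_{k<K}\operatorname{Gap}_0(\boldsymbol\pi_k)=O\!\left(\exp\Big(-\tfrac{1-\gamma}{2}\sqrt{\log K}\Big)\right),$$
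with a constant depending only on $\gamma$ and $\eta_0$. In particular, some limit point is a Nash equilibrium of the unrestricted game.

### 4.3 Related Work

*Sequential updates.* The algorithm, identity (1) and the monotonicity argument are due to Kuba et al. (2022), who build on Schulman et al. (2015). Zhong et al. (2024) generalise the asymptotic theory under full observability. Le & Ta (2026) state an $O(K^{-1/2})$ guarantee for a randomly selected iterate in fully observed games. Their update differs from Algorithm 1, as it uses a clipped surrogate and an averaged, reversed KL penalty. Theorem 2 rules out a game-independent rate of that order for Algorithm 1 in Dec-POMDPs.

*Partial observability.* Peshkin et al. (2000) study gradient ascent over finite-state controllers. Jordan & Kamgarpour (2026) learn approximate equilibria of partially observable potential games with decoupled dynamics and stable filters. Yang & Doan (2026) analyse natural policy gradient over internal-state policies. Sang & Maheshwari (2026) use filter stability to control the effect of truncating histories. These recent works allow rewards to differ between agents, and they address compact policies, which we do not. Our results need no condition on the dynamics or observations and have no memory approximation error.

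Alternating best responses also reach equilibria of finite-horizon Dec-POMDPs (Nair et al., 2003). Each step of that method solves a whole POMDP, and our lower bound does not apply to it.

*Techniques.* In finite perturbed games with perfect recall, local optimality at every information set implies global optimality (Selten, 1975). Lemma 2 is a quantitative infinite-horizon form of this fact. It plays the role of the gradient domination inequalities of Kakade & Langford (2002), Agarwal et al. (2021) and Ding et al. (2022), which involve mismatch coefficients. Its proof uses the exponential supermartingale familiar from Lundberg's ruin bound (Gerber, 1973).

Chains that are hard to traverse by random actions are standard examples (Kakade & Langford, 2002). Lower bounds built from successive delayed improvements appear in Li et al. (2023) and Anagnostides et al. (2026), for other algorithms. Our construction combines these ideas with a changing hidden target.

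## 5 Worst-Case Instances and Results

Our second main result shows that the exponent in Theorem 1 cannot be lowered for any admissible values of the parameters.

**Theorem 2.** Fix $\gamma\in(0,1)$, $d\ge2$ and $\eta\in(0,1/d)$, and let $q=q(\gamma,\eta,d)$. There are $c,\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0)$, there are

- a three-agent Dec-POMDP with finitely many hidden states and observations, $d$ actions per agent and rewards in $[0,1]$, and
- an $\eta$-soft initial policy,

such that every run of Algorithm 1 from that policy satisfies
$$\operatorname{Gap}(\boldsymbol\pi_k)>\varepsilon\qquad\text{for all }k<c\,\varepsilon^{-2q}.$$

The proof is in Appendix D. Together with Theorem 1, this shows that the worst-case number of iterations needed to reach an $\varepsilon$-Nash equilibrium is $\Theta(\varepsilon^{-2q})$. No rule for choosing update orders changes the exponent.

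The construction has three parts.

**Dominoes.** Agents 1 and 2 share a chain of $N$ decisions, each with weight of order $1/N$. Changing one decision makes it profitable to change the next. Only a bounded number are changing at any time, so steps have size $O(1/N)$. The whole chain takes $\Omega(N^2)$ iterations.

**Signals.** As the dominoes fall, agent 2 turns a fixed number of other decisions on and off in rotation.

**Locks.** Agent 3 can climb a chain of states and then bet that a signal is on. Climbing and betting correctly would gain order $\varepsilon$. Its current policy reaches the top with discounted probability of order $\varepsilon^q$. When $N$ is a small multiple of $\varepsilon^{-q}$, each signal turns off before agent 3 has learned to bet on it. Climbing therefore never looks locally attractive, although a profitable deviation always exists.

## 6 Conclusion

Sequential trust region learning keeps its improvement and equilibrium guarantees in Dec-POMDPs when agents remember their own histories. Its worst-case iteration complexity there is $\Theta(\varepsilon^{-2q})$, with $q$ determined by (2).

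We prove convergence of the Nash gap, and do not claim that the policies have a single limit. The lower bound uses three agents, partial observability and a chosen initial policy. Whether the same exponent is necessary with two agents, with full observability, or from a uniform initial policy remains open.

---

## Appendix A. Proof of Proposition 1

**(a)** Observations are constant. The only reward is paid at time 1 and equals $\mathbf 1\{a^1_0=a^2_1\}$. Let $x$ be agent 1's probability of action 1 at time 0. Let $y$ be agent 2's probability of action 1 at both of its time-1 histories. Then
$$J=\gamma\big(xy+(1-x)(1-y)\big).$$

The surrogate corrects only for earlier agents' actions at the same time step. Under either order, its derivative in $x$ therefore has the sign of $2y-1$ at the old $y$. Likewise, its derivative at each of agent 2's time-1 histories has the sign of $2x-1$ at the old $x$.

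Start from $(x,y)=(1/3,2/3)$. The unpenalised update moves to $(1-\eta,\eta)$, which lowers the return from $4\gamma/9$ to $2\gamma\eta(1-\eta)$. It then alternates between $(\eta,1-\eta)$ and $(1-\eta,\eta)$. At both points, a best response gains $\gamma(1-2\eta)^2$.

**(b)** A single agent sees the time and its last $l$ actions. The only reward is paid at time $l+1$. It is $1$ if $a_0=a_{l+1}=1$, is $1/2$ if $a_0=a_{l+1}=0$, and is zero otherwise.

Consider the policy that always plays action 1 with probability $\eta$. At times $0$ and $l+1$, the surrogate's derivatives in this probability have the sign of $\eta-(1-\eta)/2<0$. At other times they vanish. Since $C_k>0$, making no update is the unique maximiser. Always playing action 1 with probability $1-\eta$ is strictly better. ∎

## Appendix B. Analysis of Algorithm 1

We use the performance difference identity (Kakade & Langford, 2002):
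$$J(\bar{\boldsymbol\pi})-J(\boldsymbol\pi)=\sum_s\rho_{\bar{\boldsymbol\pi}}(s)\,\mathbb E_{\mathbf a\sim\bar{\boldsymbol\pi}}\big[A_{\boldsymbol\pi}(s,\mathbf a)\big].\tag{5}$$
It follows by telescoping the bounded function $V_{\boldsymbol\pi}$, so it holds for countable $\mathcal S$. We also use the standard inequalities
$$2\,\mathrm{TV}(u,v)^2\le\mathrm{KL}(u\|v)\le\sum_a\frac{(u(a)-v(a))^2}{v(a)}.\tag{6}$$

### B.1 Proof of Lemma 1

We allow maximisation errors with sum at most $\xi$. Writing $\boldsymbol\pi$ and $\bar{\boldsymbol\pi}$ for consecutive iterates, we prove
$$J(\bar{\boldsymbol\pi})-J(\boldsymbol\pi)+\xi\ge\frac{\gamma\eta}{36H^3}G(\boldsymbol\pi)^2.\tag{7}$$

Put $e=\sup|A_{\boldsymbol\pi}|\le H$ and $C=4\gamma H^2e$. If $e=0$, then $G=0$ and (5) gives the claim. Assume $e>0$, and define
$$D=\sum_i\mathrm D^{\max}_{\mathrm{KL}}(\pi^i,\bar\pi^i),\qquad\alpha=\sqrt{D/2}.$$
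KL divergence is additive over products. By (6), the old and new action distributions of any subset of agents are within total variation $\alpha$ in every state.

**Step 1 (half of the penalty suffices).** Let $\bar A(s)=\mathbb E_{\mathbf a\sim\bar{\boldsymbol\pi}}A_{\boldsymbol\pi}(s,\mathbf a)$. The advantage has mean zero under $\boldsymbol\pi$, so $|\bar A|\le2\alpha e$. A step-by-step coupling shows that the two laws of $s_t$ are within total variation $t\alpha$. Hence
$$\Big|\sum_s\big(\rho_{\bar{\boldsymbol\pi}}(s)-\rho_{\boldsymbol\pi}(s)\big)\bar A(s)\Big|\le\sum_t\gamma^t(2t\alpha)(2\alpha e)=C\alpha^2=\frac{CD}2.$$
Let $\Phi_m$ be the penalised objective of agent $i_m$. By (1) and (5),
$$J(\bar{\boldsymbol\pi})-J(\boldsymbol\pi)\ge\sum_m\Phi_m(\bar\pi^{i_m})+\frac{CD}2.\tag{8}$$
Each $\max\Phi_m$ is non-negative, because an agent may keep its policy. Thus, for every $m$,
$$J(\bar{\boldsymbol\pi})-J(\boldsymbol\pi)+\xi\ge\max\Phi_m+\frac{CD}2.\tag{9}$$

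**Step 2 (the effect of earlier agents).** Let $i=i_m$ and $\hat\pi^i$ attain $G=G(\boldsymbol\pi)$. Fix a state and the earlier agents' actions. Replacing $\pi^i$ by $\hat\pi^i$ changes the expected advantage by a quantity of absolute value at most $2e$.

The gain $G$ averages this quantity over the earlier agents' old policies, whereas $L_m(\hat\pi^i)$ uses their new ones. In each state, the two averages differ by at most $4e\alpha$. Therefore
$$L_m(\hat\pi^i)\ge G-4eH\alpha=G-eH\sqrt{8D}.$$

**Step 3 (a trial update).** For $t\in[0,1]$, the policy $(1-t)\pi^i+t\hat\pi^i$ lies in $\Pi^i$. Its surrogate value is $tL_m(\hat\pi^i)$. By (6), its maximal KL divergence from $\pi^i$ is at most $2t^2/\eta$. The right side of (9) is therefore at least
$$tG-teH\sqrt{8D}+\frac{CD}2-\frac{2Ct^2}\eta
\ \ge\ tG-t^2\Big(\frac e\gamma+\frac{8\gamma H^2e}\eta\Big)
\ \ge\ tG-\frac{9H^3}{\gamma\eta}t^2.$$
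The first inequality minimises over $\sqrt D$. Taking $t=\gamma\eta G/(18H^3)\le1$ proves (7). ∎

### B.2 Proof of Lemma 2 and Inequality (3)

Fix an agent $i$, and let $\kappa,p$ correspond to $d=d_i$. Write $q_i=p/(p-1)$. Let $\Delta_\eta$ be the set of action distributions with all entries at least $\eta$.

**Step 1 (a moment bound).** The function $(u,v)\mapsto\sum_au(a)^pv(a)^{1-p}$ is jointly convex. On $\Delta_\eta\times\Delta_\eta$, it is therefore maximised at a pair of vertices. A vertex assigns $\kappa\eta$ to one action and $\eta$ to the others. Equal vertices give $1$, and distinct vertices give $1/\gamma$ by (2). Thus
$$\gamma\sum_au(a)^pv(a)^{1-p}\le1\qquad(u,v\in\Delta_\eta).\tag{10}$$

For distinct vertices, $u/v\le\kappa$ and $\mathrm{KL}(u\|v)=(1-d\eta)\log\kappa$. Together with Jensen's inequality, these give
$$\kappa^{(p-1)(1-d\eta)}\le\mathbb E_u\big[(u/v)^{p-1}\big]=1/\gamma\le\kappa^{p-1}.$$
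Since $q_i=1+1/(p-1)$, this proves (3).

**Step 2 (using recall).** For reachable $z$, define
$$g(z)=\max_{u\in\Delta_\eta}\sum_au(a)\sum_sb^i(s\mid z)A^i_{\boldsymbol\pi}(s,a)\in[0,H].$$
With $z_t=z^i(s_t)$, we have $G^i=\mathbb E_{\boldsymbol\pi}\sum_t\gamma^tg(z_t)$.

Take $\hat\pi^i\in\Pi^i$ and put $\boldsymbol\pi'=(\hat\pi^i,\boldsymbol\pi^{-i})$. By Assumption 2, agent $i$ has the same beliefs under $\boldsymbol\pi'$ as under $\boldsymbol\pi$. Grouping the terms of (5) by $z$ gives
$$J(\boldsymbol\pi')-J(\boldsymbol\pi)\le\mathbb E_{\boldsymbol\pi'}\sum_t\gamma^tg(z_t).\tag{11}$$

**Step 3 (stopping the change of measure).** The likelihood ratio of the trajectory up to $s_t$ is
$$W_t=\prod_{l<t}\frac{\hat\pi^i(a^i_l\mid z_l)}{\pi^i(a^i_l\mid z_l)}.$$
By (10), $\gamma^tW_t^{p-1}$ is a non-negative supermartingale under $\boldsymbol\pi'$, with initial value $1$. For $\lambda\ge1$, let $\tau=\inf\{t:W_t>\lambda\}$. Optional stopping and Fatou's lemma give
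$$\mathbb E_{\boldsymbol\pi'}[\gamma^\tau]\le\lambda^{1-p},$$
where $\gamma^\infty=0$.

By a change of measure, the terms of (11) with $W_t\le\lambda$ contribute at most $\lambda G^i$. All other terms have $t\ge\tau$, so they contribute at most $H^2\,\mathbb E_{\boldsymbol\pi'}[\gamma^\tau]$. Hence
$$J(\boldsymbol\pi')-J(\boldsymbol\pi)\le\lambda G^i+H^2\lambda^{1-p}.$$
If $G^i=0$, let $\lambda\to\infty$. Otherwise take $\lambda=(H^2/G^i)^{1/p}$. The resulting bound is $2H^2(G^i/H^2)^{1/q_i}$. This is at most $2H^2(G/H^2)^{1/q}$, since $G^i\le G\le H^2$ and $q_i\le q$. ∎

### B.3 Proof of Theorem 1

Lemma 1 gives monotonicity. Lemmas 1 and 2 together give
$$\left(\frac{\operatorname{Gap}(\boldsymbol\pi_k)}{2H^2}\right)^{2q}\le\frac{G(\boldsymbol\pi_k)^2}{H^4}\le\frac{36}{\gamma\eta H}\big(J(\boldsymbol\pi_{k+1})-J(\boldsymbol\pi_k)\big).$$
Summing and using $0\le J\le H$ proves (4). Claims 1 and 2 follow.

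Limit points exist by compactness. If policies converge pointwise, so does the probability of each finite trajectory. Scheffé's lemma and discounting then show that $J$ is continuous. If $\boldsymbol\pi_{k_j}\to\boldsymbol\pi_*$, every $\hat\pi^i\in\Pi^i$ satisfies
$$J(\hat\pi^i,\boldsymbol\pi_*^{-i})-J(\boldsymbol\pi_*)\le\lim_j\operatorname{Gap}(\boldsymbol\pi_{k_j})=0.$$
This proves claim 3. ∎

## Appendix C. Proofs for the Practical Variants

**Proof of Corollary 1.** For the first claim, use (7) in the summation of Appendix B.3.

For truncation, take an exact maximiser and reset it to the old policy at all times $t\ge T$. This does not increase the penalty. It changes the surrogate by at most $\sum_{t\ge T}\gamma^tH=H^2\gamma^T$. Each agent's error is therefore at most $H^2\gamma^T$. Keeping the old policy remains feasible, so (8) gives monotonicity. ∎

**Proof of Corollary 2.** The policy spaces increase with $k$, so Lemmas 1 and 2 apply in iteration $k$ with floor $\eta_k$. In particular, returns are non-decreasing and
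$$\sum_{k<K}G(\boldsymbol\pi_k)^2/H^4\le36/(\gamma\eta_K),$$
where each $G(\boldsymbol\pi_k)$ is computed with floor $\eta_k$. By (3), the exponents for $k<K$ are at most $\bar q=1+H\log(1/\eta_K)$.

Let $d=\max_id_i$. Any deviation $\hat\pi^i$ can be replaced by the $\eta_k$-soft policy $(1-d_i\eta_k)\hat\pi^i+\eta_k$. By coupling, this changes its return by at most $\sum_t\gamma^t(t+1)d\eta_k=dH^2\eta_k$. Lemma 2 and Jensen's inequality now give
$$\frac1K\sum_{k<K}\operatorname{Gap}_0(\boldsymbol\pi_k)\le2H^2\Big(\frac{36}{\gamma\eta_KK}\Big)^{1/(2\bar q)}+\frac{dH^2}K\sum_{k<K}\eta_k.$$

The logarithm of the first term is $-\sqrt{\log K}/(2H)+O(1)$. Splitting the second sum at $k=\sqrt K$ bounds the second term by $O\big(K^{-1/2}+\exp(-\sqrt{(\log K)/2})\big)$, which is of smaller order.

Some subsequence therefore has $\operatorname{Gap}_0\to0$. The compactness and continuity argument of Appendix B.3 applies to the unrestricted policy spaces and gives the last claim. ∎

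## Appendix D. Proof of Theorem 2

Throughout this appendix, a *constant* depends only on $\gamma,\eta,d$. We use rewards bounded by a constant and map them affinely into $[0,1]$ at the end. A positive affine change of rewards scales the surrogates and $C_k$ equally, so it leaves all runs unchanged.

### D.1 The Game

Define the constants
$$\beta=1-d\eta,\qquad\mu=\sqrt\eta,\qquad\theta=\frac\mu{20},\qquad b=\frac12+2\theta,\qquad w=2\Big\lceil\frac4\mu\Big\rceil+2,\qquad R=\frac1{\gamma\beta^2\theta}.$$
Integers $M\ge8$, $K\ge M$ and $m\ge2$ will be chosen later. Put $N=Kw$.

Actions are $0,\dots,d-1$. Call a policy *binary* if, at each history $z$, it has the form
$$\pi(1\mid z)=\eta+\beta v_z,\qquad\pi(0\mid z)=\eta+\beta(1-v_z),\qquad\pi(a\mid z)=\eta\quad(a\ge2).$$
We call $v_z\in[0,1]$ its *coordinate* at $z$. The score $\chi(a)=(\mathbf 1\{a=1\}-\eta)/\beta$ has mean $v_z$.

**A polynomial.** We introduce the following variables.

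- *Dominoes* $x_1,\dots,x_N$. Agent 1 owns those with odd index, and agent 2 owns the others. We set $x_0=1$ and $x_j=0$ for $j>N$.
- *Signals* $y_\nu$ for $\nu\in\mathbb Z/M\mathbb Z$, owned by agent 2.
- A variable $x_*$, owned by agent 1. Its only purpose is to keep $C_k$ large.

For $0\le\ell<K$, define the *marker* $X_\ell=x_{\ell w+1}$. All markers belong to agent 1, since $w$ is even. Put $X_\ell=1$ for $\ell<0$ and $X_\ell=0$ for $\ell\ge K$. Let
$$\psi_\nu=-\frac12+\sum_{c\in\mathbb Z,\ c\equiv\nu\ (\mathrm{mod}\ M)}(X_{c-2}-X_{c+2}),$$
$$F=\frac1N\sum_{j=1}^Nx_j\Big(x_{j-1}-\frac12\Big)+\frac\theta N\sum_\nu y_\nu\psi_\nu-Rx_*.$$

Each $\psi_\nu$ has finitely many nonzero summands and constant term $\pm1/2$. Each marker occurs in two of the $\psi_\nu$, with opposite signs. Every monomial of $F$ contains at most one variable of each agent.

Apart from $-Rx_*$, the absolute coefficients of $F$ sum to at most $3/2+\theta(2K+M/2)/N\le2$. Their full sum $Z$ thus lies in $[R,R+2]$.

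**The polynomial branch.** With probability $1/2$, nature chooses a monomial of $F$, with probability proportional to its absolute coefficient. Each agent with a variable in that monomial observes only the name of its own variable. The base reward is $2Z$ times the sign of the coefficient times the product of those agents' scores. The game then enters an absorbing state.

We identify each variable with its owner's coordinate at the corresponding time-0 history. This branch then contributes exactly $F$ to the base return.

**The lock branches.** For each $\nu$, nature chooses lock $\nu$ with probability $1/(2M)$. Play proceeds as follows.

1. At time 0, agent 2 observes the name $y_\nu$, exactly as in the polynomial branch. Its action $a^2_0$ is stored in the hidden state.
2. At time 1, a counter is set to $1$. From then until absorption, agent 3 observes $\nu$ and the counter.
3. While the counter is in $\{1,\dots,m-1\}$, agent 3's action 1 raises it by one and its action 0 lowers it by one. Other actions leave it unchanged. Reaching $0$ causes absorption.
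4. At counter value $m$, agent 3 takes one more action $a^3$. The game pays the base reward
$$\chi(a^3)\big(\chi(a^2_0)-1/M\big)-1/4$$
and then enters the absorbing state.

All unspecified observations are blank, and all unspecified base rewards are zero. The hidden state and observation sets are finite.

Base rewards are bounded in absolute value by $R_0=2(R+2)/\beta^2$. In every state, including the absorbing one, we also subtract a fine of $2HR_0+1$ for each agent that plays an action $a\ge2$. The total reward is bounded by a constant.

Agent 3's coordinates at counter values $1,\dots,m-1$ are its *climbing coordinates*. Its coordinates $u_z$ at counter value $m$ are its *bets*. The initial policy is binary, with $y_0=1$ and all other coordinates zero.

At the initial state for the monomial $-Rx_*$, agent 1's actions 0 and 1 have $Q$-values differing by $2Z/\beta\ge2R$ under any binary policy. Thus $\sup|A|\ge R$, and for binary iterates
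$$4\gamma R\le C_k\le C_*\tag{12}$$
for some constant $C_*$. In particular, $C_*$ does not depend on $M$, $K$ or $m$.

### D.2 A Single Update

We call one agent's update a *move*.

First, every run remains binary. Under a binary joint policy, the expected future fines are the same from every state, and base $Q$-values are bounded by $HR_0$ in absolute value. An action $a\ge2$ therefore has a strictly smaller $Q$-value than both 0 and 1, whatever the other agents play.

Suppose that a maximiser $\bar\pi$ has $\bar\pi(a\mid z)>\eta$ for some $a\ge2$. Then $\bar\pi(a'\mid z)<\pi(a'\mid z)$ for some $a'\in\{0,1\}$. Moving a little mass from $a$ to $a'$ strictly increases the surrogate. It also decreases the KL divergence at $z$, whose derivative in this direction is
$$\frac{\pi(a\mid z)}{\bar\pi(a\mid z)}-\frac{\pi(a'\mid z)}{\bar\pi(a'\mid z)}<0.$$
This contradicts optimality.

On binary policies, the surrogate has the form $\sum_z\lambda_z(v'_z-v_z)$. We call $\lambda_z$ the *slope* of the coordinate. A coordinate is *pinned* if $v_z=0$ and $\lambda_z\le0$, or if $v_z=1$ and $\lambda_z\ge0$. Put
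$$S=\sum_{z\text{ not pinned}}|\lambda_z|,\qquad S^+=\sum_{z:\ v_z\le3/4,\ \lambda_z>0}\lambda_z.$$
Define the *radius* $\sigma\ge0$ of the move by $\mathrm D^{\max}_{\mathrm{KL}}(\pi,\bar\pi)=2\beta^2\sigma^2$.

**Lemma 3.** There is a constant $c_1\in(0,1)$ such that every move has the following properties.

(a) No coordinate changes by more than $\sigma$.

(b) A coordinate with nonzero slope moves in the direction of that slope by at least $\mu\sigma$, or ends at the corresponding endpoint of $[0,1]$.

(c) $c_1\min(1,S^+)\le\sigma\le\theta S/8$.

*Proof.* By (6), changing a coordinate by $t$ produces a KL divergence between $2\beta^2t^2$ and $2\beta^2t^2/\eta$. The lower estimate gives (a).

The upper estimate shows that any displacement of size at most $\mu\sigma$ is available without increasing the maximal divergence. If (b) failed, we could therefore improve the surrogate at no extra penalty.

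Pinned coordinates contribute at most zero to the surrogate. Comparing with no update gives $0\le S\sigma-2C_k\beta^2\sigma^2$. By (12), $2C_k\beta^2\ge8/\theta$, which proves the upper bound in (c).

For the lower bound, assume $S^+>0$ and put $t=\min\{1/4,\eta S^+/(4C_*)\}$. Modify the maximiser by setting each coordinate counted in $S^+$ to $v_z+t$. The surrogate changes by at least $S^+(t-\sigma)$. The penalty increases by at most $2C_*t^2/\eta\le S^+t/2$. Optimality forces $\sigma\ge t/2$, so we may take $c_1=\min\{1/8,\eta/(8C_*)\}$. ∎

We next record the slopes of agents 1 and 2. Their variables are all used at time 0, so each move sees the latest values of the other agent's variables. The slope of $x_j$ is
$$\frac1N\Big(x_{j-1}+x_{j+1}-\frac12+\delta_j\Big),\qquad|\delta_j|\le\theta,\tag{13}$$
where $\delta_j$ comes from the signal terms. The slope of $y_\nu$ is
$$\frac\theta N\psi_\nu+\frac{h_\nu}{2M}.\tag{14}$$
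Here $h_\nu\in[0,1]$ is the expected discounted value of the bet coordinate reached in lock $\nu$, counted as zero if none is reached.

The variable $x_*$ has slope $-R$ and stays pinned at zero. All other coordinates of agents 1 and 2 have slope zero. The coefficient bound on $F$ therefore gives $S\le2+1/2$ for these agents. By Lemma 3(c),
$$\sigma\le\theta\quad\text{in every move of agents 1 and 2}.\tag{15}$$

### D.3 The Dominoes

For $1\le j\le N+1$, let $k_j$ be the first $k$ at which $x_1,\dots,x_{j-1}$ are all at least $b$ in $\boldsymbol\pi_k$. Thus $k_1=0$.

*Stage $j$* consists of the iterations $k_j\le k<k_{j+1}$, and may be empty. For $0\le\ell<K$, *epoch $\ell$* consists of stages $\ell w+1,\dots,(\ell+1)w$.

**Lemma 4.** There is a constant $c_2\ge1$ such that every run has the following properties.

(a) Each epoch has between $K$ and $c_2K$ iterations.

(b) A coordinate of agent 1 or 2 whose slope is positive throughout an epoch equals $1$ at its end. If its slope is negative throughout, it equals $0$ at the end.

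(c) Throughout epoch $\ell$, we have $X_{\ell'}=1$ for $\ell'\le\ell-1$ and $X_{\ell'}=0$ for $\ell'\ge\ell+2$.

*Proof.* **Step 1 (each stage ends).** While $x_1,\dots,x_{j-1}\ge b$, formula (13) gives each of $x_1,\dots,x_j$ a slope of at least $\theta/N$. By Lemma 3(b), none of them decreases. These slope bounds therefore persist from time $k_j$ onwards.

In each iteration of stage $j$, the owner of $x_j$ starts with $x_j<b\le3/4$. Its radius is at least $c_1\theta/N$ by Lemma 3(c). By (15), $x_j$ cannot reach $1$ in this move, so it rises by at least $\mu\sigma$. The stage thus has at most $2N/(\mu c_1\theta)$ iterations. This proves the upper bound in (a), with $c_2=2w^2/(\mu c_1\theta)$.

**Step 2 (later dominoes wait).** We show by induction on $j$ that
$$x_{j+1}\le1/4\quad\text{and}\quad x_l=0\ \ (l\ge j+2)\qquad\text{at time }k_j.\tag{16}$$
This holds for $j=1$. Assume it for $j$, and follow the moves of stage $j$.

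Consider a move that starts with $x_j\le1/2-2\theta$ and with the two properties in (16). By (13), all of $x_{j+1},\dots,x_N$ have negative slope. The move therefore preserves those properties. They consequently still hold at the first moment, from $k_j$ onwards, at which $x_j>1/2-2\theta$.

Now consider the remaining moves of the owner of $x_j$ in this stage. Each raises $x_j$ by at least $\mu\sigma$, and each except the last ends with $x_j<1/2+2\theta$. By (15), their radii sum to at most
$$4\theta/\mu+\theta\le1/4.$$
The same agent owns $x_{j+2}$. By Lemma 3(a), $x_{j+2}\le1/4$ throughout the stage. Formula (13) and induction over moves then give
$$x_l=0\text{ with negative slope throughout stage }j,\qquad j+3\le l\le N.\tag{17}$$
This proves (16) for $j+1$. If the stage is empty, that conclusion is immediate.

**Step 3 (both agents move far in each epoch).** For $j<N$, the domino $x_{j+1}$ rises from at most $1/4$ to at least $1/2$ during stages $j$ and $j+1$. Its owner's radii over these two stages sum to at least $1/4$.

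For each of agents 1 and 2, an epoch contains at least $w/2-1\ge4/\mu$ disjoint such pairs of stages. Each agent's radii therefore sum to at least $1/\mu$ per epoch. Lemma 3(b) now gives (b).

The marker $X_\ell$ has positive slope from the start of epoch $\ell$. By (b), it equals $1$ from the end of that epoch onwards. Together with (17), this proves (c).

**Step 4 (epochs are long).** During epoch $\ell$, the dominoes with $j\le(\ell-1)w$ are pinned at $1$, by Step 1 and (b). Those with $j>(\ell+2)w$ are pinned at $0$, by (17). At most $3w$ dominoes remain, and each has absolute slope at most $2/N$.

Thus agent 1 has $S\le6/K$, and its radius is at most $1/K$. Its radii sum to at least $1/\mu\ge1$ in the epoch. The epoch therefore has at least $K$ iterations. ∎

### D.4 The Locks

Suppose that all climbing coordinates are zero. The counter then rises with probability $\eta$ and falls with probability $\kappa\eta$. Let $f(j)$ be the discounted probability of reaching $m$ before $0$ from $j$. It is the unique solution of
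$$f(j)=\gamma\eta\big[f(j+1)+\kappa f(j-1)+(d-2)f(j)\big]\quad(0<j<m),\qquad f(0)=0,\quad f(m)=1.$$
By (2), the characteristic roots are $\kappa^p$ and $\kappa^{1-p}$. Hence
$$f(j)=\frac{\kappa^{pj}-\kappa^{(1-p)j}}{\kappa^{pm}-\kappa^{(1-p)m}},\qquad f(j+1)\ge\kappa^{2p}f(j-1).\tag{18}$$
The inequality holds because $\kappa^{-pj}f(j)$ increases with $j$.

Put $\varphi=\gamma f(1)$. Conditional on a lock being chosen, this is the discounted probability of reaching its top. It satisfies $\varphi=\Theta(\kappa^{-pm})$.

Choose a constant $u_*\in(0,1/4)$ such that
$$(1/4-u_*)\kappa^{2p}>1/4+u_*.\tag{19}$$
We now fix the remaining parameters:
$$M=7+\Big\lceil\frac{28c_2}{\mu c_1}\Big\rceil,\qquad K=\Big\lfloor\frac{\min(u_*,\theta/w)}\varphi\Big\rfloor.\tag{20}$$
This is not circular, since $c_1$ and $c_2$ do not depend on $M$, $K$ or $m$. We take $m$ large enough that $K\ge M$.

Call a binary policy *closed* if all climbing coordinates are zero and all bets are at most $u_*$. Call epoch $\ell$ *active for $\nu$* if $\nu\in\{\ell-3,\dots,\ell+3\}$ modulo $M$.

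**Lemma 5.** If iteration $k$ lies in epoch $\ell$, then $\boldsymbol\pi_k$ is closed and satisfies
$$y_{\ell\bmod M}=1,\qquad y_\nu=0\ \text{ whenever epoch }\ell\text{ is not active for }\nu.\tag{21}$$

*Proof.* The initial policy is closed. Suppose that $\boldsymbol\pi_0,\dots,\boldsymbol\pi_k$ are closed, where $k<k_{N+1}$. We prove (21) for these iterates, and then show that $\boldsymbol\pi_{k+1}$ is closed. All statements below concern iterations up to $k$.

**Step 1 (signals).** By Lemma 4(c), during epoch $\ell$ the difference $X_{c-2}-X_{c+2}$ equals $1$ for $c\in\{\ell,\ell+1\}$. It equals $0$ for $c\notin\{\ell-2,\dots,\ell+3\}$. Since $M\ge8$, it follows that, modulo $M$,
$$\psi_\nu=\tfrac12\ \text{ for }\nu\in\{\ell,\ell+1\},\qquad\psi_\nu=-\tfrac12\ \text{ for }\nu\notin\{\ell-2,\dots,\ell+3\}.$$
Closedness gives $h_\nu\le\varphi$, and (20) gives $N\varphi\le\theta$. In both displayed cases, the slope (14) therefore has the sign of $\psi_\nu$.

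For $\ell\ge1$, the signal $y_{\ell\bmod M}$ thus has positive slope in epochs $\ell-1$ and $\ell$. If epoch $\ell$ is not active for $\nu$, then $y_\nu$ has negative slope in both epochs. Lemmas 4(b) and 3(b) give (21). For $\ell=0$, the initial values and the same slope signs give (21).

**Step 2 (climbing coordinates stay zero).** Agent 3's relevant decisions occur after time 0. Their slopes are computed from $\rho_{\boldsymbol\pi_k}$ and $Q_{\boldsymbol\pi_k}$, and the other agents' simultaneous actions affect only the fines. These slopes therefore use the signals in $\boldsymbol\pi_k$, whatever the order.

Given lock $\nu$, agent 3's history is independent of $a^2_0$. The conditional expected base reward at a bet $u_z$ is
$$u_z(y_\nu-1/M)-1/4\in[-1/4-u_*,\,-1/4+u_*].$$
At counter value $j$, raising the counter thus has conditional base value at most $-\gamma(1/4-u_*)f(j+1)$. Lowering it has conditional base value at least $-\gamma(1/4+u_*)f(j-1)$.

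By (18) and (19), lowering is strictly better. Every climbing coordinate has negative slope and remains zero.

**Step 3 (the radius of agent 3).** A bet $u_z$ in lock $\nu$ has slope
$$\frac{\omega_z}{2M}\Big(y_\nu-\frac1M\Big),$$
where $\omega_z>0$ is the discounted probability of $z$ given that lock. In each lock, $\sum_z\omega_z=\varphi$. Agent 3's other coordinates are pinned or have slope zero.

By (21), at most seven signals are nonzero and one of them equals $1$. Since all bets are below $3/4$,
$$S\le\frac\varphi{2M}\Big(7+M\cdot\frac1M\Big)=\frac{4\varphi}M,\qquad S^+\ge\frac\varphi{2M}\Big(1-\frac1M\Big)\ge\frac\varphi{4M}.$$
Lemma 3(c) gives
$$\frac{c_1\varphi}{4M}\le\sigma\le\frac\varphi M.\tag{22}$$

**Step 4 (bets stay small).** Fix a bet in lock $\nu$. The epochs active for $\nu$ form groups of at most seven consecutive epochs. Successive groups are separated by $M-7$ inactive epochs.

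By Lemmas 3(a) and 4(a), together with (22), the bet rises during one active group by at most
$$U=7c_2K\varphi/M\le K\varphi\le u_*.$$
In inactive epochs its slope is negative. Over the epochs between two active groups, it therefore reaches zero or falls by at least
$$(M-7)K\,\frac{\mu c_1\varphi}{4M}\ge U,$$
where the inequality follows from (20).

The bet starts at zero. By induction over groups, it is zero at the start of each active group and never exceeds $U$. These estimates also apply to a group that is still in progress in iteration $k$. Hence $\boldsymbol\pi_{k+1}$ is closed. ∎

### D.5 Completion of the Proof

By Lemma 4(a), the $K$ epochs contain at least $K^2$ iterations. Let iteration $k<K^2$ lie in epoch $\ell$, and put $\nu=\ell\bmod M$. By Lemma 5, $y_\nu=1$, and lock $\nu$ currently makes a negative contribution to the base return.

Let agent 3 deviate by setting all climbing coordinates and bets in lock $\nu$ to $1$. The new policy is binary, so it belongs to $\Pi^3$ and incurs the same expected fines.

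Every counter path from $1$ to $m$ has $m-1$ more rises than falls. The deviation therefore multiplies its probability by $\kappa^{m-1}$. It follows that
$$\operatorname{Gap}(\boldsymbol\pi_k)\ge\frac{\kappa^{m-1}\varphi}{2M}\Big(1-\frac1M-\frac14\Big)\ge\frac{\kappa^{m-1}\varphi}{4M}.$$

Rescaling rewards into $[0,1]$ divides this bound by a constant. Recall that $M$ is a constant, $\varphi=\Theta(\kappa^{-pm})$ and $K=\Theta(1/\varphi)$. There are thus constants $c_3,c_4>0$ such that, for all sufficiently large $m$, every run satisfies
$$\operatorname{Gap}(\boldsymbol\pi_k)\ge c_3\kappa^{-(p-1)m}\qquad\text{for all }k<c_4\kappa^{2pm}.$$

Given a sufficiently small $\varepsilon$, choose the largest $m$ with $c_3\kappa^{-(p-1)m}>\varepsilon$. Then $\kappa^{(p-1)(m+1)}\ge c_3/\varepsilon$, and so
$$c_4\kappa^{2pm}\ge c_4\kappa^{-2p}(c_3/\varepsilon)^{2p/(p-1)}=c\,\varepsilon^{-2q},$$
where $c=c_4\kappa^{-2p}c_3^{2q}$. This proves Theorem 2. ∎
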